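# The price of safety against reactive opponents with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Powers and Shoham showed that an agent can learn a near-best response to opponents with memory $k$ while eventually securing nearly its maximin value against anyone. We ask how far this safety guarantee can be strengthened. We require the expected total shortfall below the maximin value to be at most $t^\alpha$ at every time $t$, for a fixed $0<\alpha\le1$, and we target opponents that react to the agent's last $k$ actions. In every game in which each action can earn more than the maximin value, and for any sufficiently small fixed error, the optimal training time is $e^{\tau(\alpha)k}$ up to factors polynomial in $k$. Here $\tau$ is an explicit function of the set of maximin strategies. In these games, every $\alpha<1$ costs an exponential factor unless uniform play is maximin. The lower bound uses an opponent that charges a toll for exploration while offering almost no profit. The matching algorithm also performs well in self-play.

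## 1 Introduction

A learning agent in a repeated game is usually asked to do several things at once. The criteria of [Powers and Shoham, 2005] ask for a near-best response against a target class of opponents (Targeted Optimality), nearly the payoff of an undominated equilibrium in self-play (Compatibility), and nearly the security value against everyone (Safety). Their Manipulator algorithm addresses opponents with memory $k$. When these opponents condition only on the past play of an agent with $n$ actions, its training period is governed by the $n^k$ possible histories. We call such opponents *reactive*.

This form of Safety is weak in two ways. It permits a total shortfall that grows linearly with time, and it says nothing during the exponentially long training period. The later algorithm of [Chakraborty and Stone, 2010] likewise treats safety as a long-run guarantee. By comparison, standard no-regret algorithms keep their expected shortfall at $O(\sqrt t)$ from the first round. We therefore consider the following criterion, for $0<\alpha\le1$.

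**$\alpha$-Safety:** *Against any opponent and for every $t$, the expected total reward in the first $t$ rounds is at least $vt-t^\alpha$, where $v$ is the security value.*

Several lines of work limit a learner's losses in a similar way. [McCracken and Bowling, 2004] and [Ganzfried and Sandholm, 2015] let an agent risk only an allowance or its past winnings. [Even-Dar *et al.*, 2008] combine constant regret to a baseline with low regret to every fixed action. [Wu *et al.*, 2016] and [Garcelon *et al.*, 2020] study conservative exploration in bandits and Markov decision processes.

The closest lower bounds concern bandit feedback. [Lattimore, 2015] determines the cost of having small regret to one distinguished action. [Müller *et al.*, 2025] show that constant regret to a fully mixed baseline is compatible with $\tilde O(\sqrt T)$ regret, with a necessary dependence on the baseline's smallest probability. [Hu *et al.*, 2026] extend this to delayed feedback. In these bounds the adversary assigns a payoff to each arm directly. Our opponent cannot do so for histories: histories overlap, and in every round it must concede at least $v$ to every maximin strategy.

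| | Cooperate | Defect |
|---|---|---|
| Cooperate | 3, 3 | 0, 4 |
| Defect | 4, 0 | 1, 1 |

(a) Prisoner's Dilemma

| | Heads | Tails |
|---|---|---|
| Heads | 4, 0 | 0, 4 |
| Tails | 0, 4 | 1, 3 |

(b) Biased Pennies

*Figure 1: Two stage games. The agent chooses the row. Payoffs are divided by 4 in our analysis.*

To see what is at stake, consider Figure 1. In Prisoner's Dilemma every experiment with Cooperate can be punished. Trying $2^k$ histories may cost about $2^k$, and a $\sqrt t$ allowance covers this only after about $4^k$ rounds. This is the easy case, analogous to Lattimore's.

Biased Pennies is less clear. The maximin strategy plays Heads with probability $1/5$, so it tries every history at no risk within about $5^k$ rounds. Moreover, whenever the opponent departs from its minimax strategy, one of the agent's actions earns more than $v$. One might hope that deliberate exploration is therefore either free or pays for itself, so that about $2^k$ rounds suffice. This hope is false. With $\alpha=1/2$ the optimal training time is about $3.34^k$.

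In general, let $X$ be the set of the agent's maximin strategies and define

$$\tau(\alpha)=\inf_{x\in X,\ s\ge0}\ \frac{\log\sum_a x(a)^{-s}}{s+\alpha},\tag{1}$$

with $0^0=1$ and $0^{-s}=\infty$ for $s>0$. In every game we give an $\alpha$-safe, compatible algorithm whose training time against reactive opponents is $e^{\tau(\alpha)k}$ times a polynomial (Theorem 3). If each action can earn more than $v$ and the error is small, we prove a lower bound that matches up to a polynomial factor (Theorem 2).

## 2 Environment

Two players repeat a known normal form game with payoffs in $[0,1]$. They know their roles and observe each other's actions. The agent has action set $A$ of size $n\ge2$, and the opponent has $m\ge2$ actions. The agent's reward $r(a,b)$ is extended bilinearly to mixed actions. We write

$$v=\max_x\min_y r(x,y),\qquad X=\{x:\min_b r(x,b)=v\},\qquad Y=\{y:\max_a r(a,y)=v\}.$$

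The agent's *surplus* is $U_t=\sum_{i\le t}(r(a_i,b_i)-v)$, so $\alpha$-Safety says $\mathbb E U_t\ge-t^\alpha$. Let $M(a)=\max_b r(a,b)$. For a distribution $q$ on $A$, put $\gamma(q)=\sum_a q(a)M(a)-v$. The uniform distribution on $A$ is $u$, and logarithms are natural.

A reactive opponent is a map $F$ from $A^k$ to mixed actions, together with an arbitrary initial word. In round $t$ it draws from $F(w_t)$, where the *window* $w_t$ lists the agent's last $k$ actions. We write $w\circ a$ for the window obtained by dropping the oldest letter of $w$ and appending $a$. The best response value $V(F)$ is the largest mean weight of a cycle in the graph with edges $w\to w\circ a$ of weight $r(a,F(w))$.

An algorithm is given $k$ and $\epsilon,\delta\in(0,1)$. It has *training time* $T$ if, against every target opponent $F$, with probability at least $1-\delta$ its average reward is at least $V(F)-\epsilon$ at all times $t\ge T$. Unless we say otherwise, the target opponents are the reactive ones with memory $k$.

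We use two standard inequalities. Let $\xi_i\in[0,1]$ be adapted random variables with conditional means $\mu_i$, and let $S_j=\sum_{i\le j}(\xi_i-\mu_i)$. For $z,\eta>0$,

$$\Pr(\pm S_j\ge z)\le e^{-2z^2/j},\tag{2}$$

$$\Pr(S_j<-\eta j-z\text{ for some }j)\le e^{-8\eta z}.\tag{3}$$

Both hold because $\exp(\theta S_j-\theta^2j/8)$ is a supermartingale for every real $\theta$ [Hoeffding, 1963]. For (3), take $\theta=-8\eta$ and apply the maximal inequality.

The exponent (1) has a second form. Define

$$H(q)=\sum_a q(a)\log\frac1{q(a)},\qquad C(q)=\min_{x\in X}\sum_a q(a)\log\frac1{x(a)},$$

where terms with $q(a)=0$ vanish and $C(q)$ may be infinite. There are about $e^{kH(q)}$ words with letter frequencies $q$. Paying for all of them requires the allowance of $e^{kH(q)/\alpha}$ rounds, while waiting for them under maximin play takes about $e^{kC(q)}$ rounds.

**Lemma 1** *We have $\tau(\alpha)=\max_q\min\{H(q)/\alpha,\ C(q)\}$. If no maximin strategy is fully mixed, then $q=u$ is a maximizer.*

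*Proof.* For fully mixed $x$ and $s\ge0$, Gibbs' inequality gives

$$\max_q\Big[H(q)+s\sum_a q(a)\log\frac1{x(a)}\Big]=\log\sum_a x(a)^{-s}.\tag{4}$$

For other $x$, the ratio in (1) is infinite or equals $(\log n)/\alpha$. Hence $\min\{H(q)/\alpha,C(q)\}\le\tau(\alpha)$ for all $q$.

If no maximin strategy is fully mixed, then by convexity some action is unused by all of them. In this case $C(u)=\infty$ and $\tau(\alpha)=(\log n)/\alpha=H(u)/\alpha$.

Otherwise let $X^\circ$ be the set of fully mixed maximin strategies. Then $C$ is also the infimum over $X^\circ$, so it is finite, concave and upper semicontinuous. The minimax theorem of [Sion, 1958] exchanges supremum and infimum over convex sets, one of them compact, for a function that is concave and upper semicontinuous in the maximizing variable and convex and lower semicontinuous in the other. Applying it twice,

$$\max_q\min\Big\{\frac{H(q)}\alpha,C(q)\Big\}=\inf_{\theta\in[0,1]}\ \inf_{x\in X^\circ}\ \max_q\Big[\frac\theta\alpha H(q)+(1-\theta)\sum_a q(a)\log\frac1{x(a)}\Big].$$

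For $\theta>0$, (4) shows that the inner maximum is the ratio in (1) at $s=\alpha(1-\theta)/\theta$. For $\theta=0$ it is $\log(1/\min_a x(a))$, the limit of that ratio as $s\to\infty$. In both cases it is at least $\tau(\alpha)$. ∎

## 3 Toll-Collecting Opponents

We want an opponent that makes exploration costly and leaves the agent no quick way to earn the money back. The first step is to show that the opponent can impose, at a small enough scale, any schedule of payments that is acceptable to every maximin strategy. The distance estimate in the proof is a case of the error bound of [Hoffman, 1952].

**Lemma 2** *There is a constant $c\in(0,1]$, depending only on the game, with the following property. If $\ell\in[-1,1]^A$ satisfies $x\cdot\ell\ge0$ for all $x\in X$, then some mixed action $y$ satisfies $r(a,y)-v\le c\,\ell(a)$ for all $a$.*

*Proof.* The function $f(x)=v-\min_b r(x,b)$ is nonnegative and vanishes exactly on $X$. The simplex is covered by finitely many polytopes on each of which $f$ is affine. Choose $c\in(0,1]$ so that $f\ge2c$ at each of their vertices outside $X$.

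Write a given $x$ as a convex combination of the vertices of its polytope, with total weight $\theta$ on vertices outside $X$. Replacing those vertices by a point of $X$ gives $x'\in X$ with $\|x-x'\|_1\le2\theta$. Thus $x\cdot\ell\ge-2\theta$, while $f(x)\ge2c\theta$. It follows that

$$\min_y\,[r(x,y)-v-c\,x\cdot\ell]\le0\quad\text{for every }x.$$

By the minimax theorem, one $y$ works for all $x$. ∎

Now fix a set of windows $R\subseteq A^k$. Let $\rho(R)$ be the largest probability that $k$ consecutive actions spell a word of $R$, when each is drawn from a maximin strategy that may depend on the earlier ones. Let $Q_T$ be the number of rounds $t\le T$ with $w_t\in R$.

The opponent will keep $k$ overlapping bets running, one on each of the next $k$ windows falling in $R$. A bet costs it $\rho(R)$ to open and returns one unit if the window does fall in $R$. We price the bets by backward induction, as with the upper prices of [Shafer and Vovk, 2001]. Their total value depends only on the current window, so the opponent needs no additional memory. The payments then telescope, as in potential-based shaping [Ng *et al.*, 1999] and zero-determinant strategies [Press and Dyson, 2012].

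**Lemma 3** *For every $R\subseteq A^k$ there is a reactive opponent $F_R$ with memory $k$ such that every sequence of agent actions satisfies*

$$\sum_{t\le T}\big(r(a_t,F_R(w_t))-v\big)\le\frac ck\big(k+\rho(R)\,T-Q_T\big).\tag{5}$$

*Proof.* Let $\phi_0$ be the indicator of $R$, and let

$$\phi_{j+1}(w)=\max_{x\in X}\sum_a x(a)\,\phi_j(w\circ a).$$

Then $\phi_j(w)\in[0,1]$ is the largest probability of being in $R$ after $j$ maximin draws starting from $w$. In particular, $\phi_k$ is the constant $\rho(R)$. Put

$$\ell_w(a)=\frac1k\sum_{j=0}^{k-1}\big(\phi_{j+1}(w)-\phi_j(w\circ a)\big).$$

Each term lies in $[-1,1]$ and has nonnegative mean under every $x\in X$. Let $F_R(w)$ be the mixed action that Lemma 2 provides for $\ell_w$, and fix any initial word. With $h=\sum_{j=0}^{k-1}\phi_j$ we have

$$k\,\ell_w(a)=h(w)-h(w\circ a)+\rho(R)-\phi_0(w).$$

Summing along the play and using $0\le h\le k$ gives (5). ∎

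Thus each visit to $R$ costs a toll, and the agent can earn tolls back only at rate $\rho(R)$, the frequency with which it could have hoped to visit $R$ for free. This holds for every action sequence, so it does not help the agent to know $F_R$ or to conceal its experiments by randomizing.

When $kq$ is a vector of integers, let $R_q$ be the set of words in which each letter $a$ occurs $kq(a)$ times.

**Lemma 4** *We have $|R_q|\ge(k+1)^{-n}e^{kH(q)}$ and $\rho(R_q)\le e^{-k(C(q)-H(q))}$.*

*Proof.* The first inequality is the standard size bound for a type class [Cover and Thomas, 2006].

If $C(q)=\infty$, then by convexity some action in the support of $q$ is unused by every maximin strategy, and $\rho(R_q)=0$. Otherwise let $x_q$ attain $C(q)$. Put $g(a)=q(a)/x_q(a)$ on the support of $q$, and $g(a)=0$ elsewhere. The derivative of the objective defining $C(q)$, at $x_q$ in the direction $x-x_q$, is $1-x\cdot g$. Hence $x\cdot g\le1$ for all $x\in X$, the familiar condition for a log-optimal portfolio.

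It follows that $\prod_{i\le k}g(a_i)$ has expectation at most 1 under adaptive maximin play. On $R_q$ this product equals $e^{k(C(q)-H(q))}$, and Markov's inequality completes the proof. ∎

We now hide a profitable cycle among the tolled windows. The agent must either wait for it or pay to look for it.

**Theorem 1** *Consider any game. Suppose that $kq$ is integral, $\gamma(q)\ge2\epsilon$, $k\ge4/\epsilon$ and $T\ge16/\epsilon^2$. Suppose an algorithm has $\mathbb EU_T\ge-B$ against $F_{R_q}$, where $B\ge0$. Then there is a reactive opponent $F$ with memory $k$ against which its average reward at time $T$ is at least $V(F)-\epsilon$ with probability at most*

$$(k+1)^{n+2}\Big(Te^{-kC(q)}+(1+B/c)\,e^{-kH(q)}\Big)+e^{-\epsilon^2T/2}.\tag{6}$$

*Proof.* Write $R=R_q$ and $\rho=\rho(R)$, and first consider play against $F_R$. Taking expectations in (5) gives

$$\mathbb EQ_T\le\rho T+k(1+B/c).$$

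Partition $R$ into orbits under cyclic rotation. There are at least $|R|/k$ orbits, and at most $Q_T$ of them are visited by time $T$. So some orbit $O$ is visited with probability at most $k\,\mathbb EQ_T/|R|$. By Lemma 4, this is at most the first term of (6).

Let $F$ agree with $F_R$ outside $O$ and have the same initial word. At a window in $O$ with oldest letter $a$, let $F$ play an action $b$ with $r(a,b)=M(a)$. An agent that enters $O$ and then always repeats the oldest letter stays in $O$. Therefore $V(F)\ge v+\gamma(q)\ge v+2\epsilon$, and success against $F$ requires $U_T\ge\epsilon T$.

Histories that avoid $O$ have the same probability against $F$ and $F_R$. The probability of success is therefore at most

$$\Pr\nolimits_{F_R}(O\text{ is visited})+\Pr\nolimits_{F_R}(U_T\ge\epsilon T).$$

Let $S_T=\sum_{t\le T}\big(r(a_t,b_t)-r(a_t,F_R(w_t))\big)$. By (5),

$$U_T\le S_T+1+T/k\le S_T+\epsilon T/2.$$

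By (2), the second probability is at most $e^{-\epsilon^2T/2}$. ∎

**Theorem 2** *Fix the game, $\alpha\in(0,1]$ and $\delta\le1/4$, and write $\tau=\tau(\alpha)$. The following hold for all sufficiently large $k$.*

*(a) Suppose $\kappa=\min_aM(a)-v$ is positive, and fix $\epsilon\le\kappa/2$. Every $\alpha$-safe algorithm has training time at least $e^{\tau k}/k^{O(1)}$ against reactive opponents.*

*(b) Suppose only that $\gamma(u)>0$. Fix $\zeta\in(0,1)$ and $\epsilon\le\zeta\gamma(u)/4$. Every $\alpha$-safe algorithm has training time at least $e^{(1-\zeta)\tau k}/k^{O(1)}$ against reactive opponents.*

*Proof.* If distributions $q,p$ satisfy $q\ge\theta p$ coordinatewise, with $0<\theta\le1$, then

$$H(q)\ge\theta H(p),\qquad C(q)\ge\theta C(p).\tag{7}$$

The first inequality holds because $H$ is concave and nonnegative. The second holds term by term.

Let $q^*$ be a maximizer in Lemma 1, taken to be $u$ if no maximin strategy is fully mixed. For (a), put $p=q^*$ and $\tau'=\tau$. For (b), put $p=(1-\zeta)q^*+\zeta u$ and $\tau'=(1-\zeta)\tau$. In both cases $H(p)\ge\alpha\tau'$ and $C(p)\ge\tau'$.

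In case (b) we claim that $\gamma(q^*)\ge0$, and hence $\gamma(p)\ge\zeta\gamma(u)\ge4\epsilon$. This is clear if $q^*=u$. Otherwise there is a fully mixed maximin strategy. This forces $r(a,y)=v$ for every $a$ and every $y\in Y$, so $M(a)\ge v$ for every $a$.

For $k>n$, round the entries of $(k-n)p$ up and distribute the remaining units arbitrarily. This gives a distribution $q$ with $kq$ integral and $q\ge(1-n/k)p$. In case (a), $\gamma(q)\ge\kappa\ge2\epsilon$. In case (b), $\gamma(q)\ge2\epsilon$ for large $k$, since $q\to p$.

Let $T$ be the larger of the training time and $\lceil16/\epsilon^2\rceil$, and let $L=e^{\tau'k}$. Theorem 1 with $B=T^\alpha$, together with (7), gives

$$\frac34-e^{-8}\le(k+1)^{n+2}e^{n\tau}\Big(\frac TL+\frac2c\Big(\frac TL\Big)^{\alpha}\Big).\tag{8}$$

Hence $T\ge L/k^{O(1)}$. Since $\tau\ge\log n>0$ by Lemma 1, this exceeds $\lceil16/\epsilon^2\rceil$ for large $k$, and $T$ is the training time. ∎

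The proof does not use Compatibility. It uses safety against only one opponent, which is itself in the target class. Multiplying the allowance by a polynomial in $k$ changes only the polynomial factor in the conclusion.

## 4 A Patient Algorithm

The lower bound suggests waiting for the common windows and paying for the rare ones. A single maximin strategy suffices for the waiting. Put $L=e^{\tau(\alpha)k}$, and write $x(w)=\prod_i x(w^{(i)})$, the product being over the letters of $w$.

**Lemma 5** *There is $x\in X$ such that at most $L^\alpha$ words $w\in A^k$ have $x(w)<1/L$.*

*Proof.* Take pairs $(x_j,s_j)$ whose ratios $\tau_j$ in (1) are finite and tend to $\tau(\alpha)$. By compactness we may assume $x_j\to x\in X$. Let $L_j=e^{\tau_jk}$. The number of words with $x_j(w)<1/L_j$ is at most

$$\sum_w(L_jx_j(w))^{-s_j}=L_j^{-s_j}\Big(\sum_ax_j(a)^{-s_j}\Big)^k=L_j^\alpha.$$

Every word with $x(w)<1/L$ is among these for all large $j$. Now let $j\to\infty$. ∎

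Fix this $x$, and call those words *rare*.

For self-play we use a handshake in the spirit of [Robson, 1990]. Let $d=\lceil\log_4(4/\delta)\rceil$. For $k+2d$ rounds the row player repeats its first action while the column player alternates between its first two. They then exchange tasks for another $k+2d$ rounds. The handshake lasts $G=2k+4d$ rounds and *succeeds* if the opponent plays its part exactly.

Both copies also select, by a common rule, a Pareto-efficient distribution $\pi$ on joint actions whose payoffs weakly dominate those of an undominated Nash equilibrium of the stage game. Each player's payoff under $\pi$ is at least its security value.

The copies implement $\pi$ by a deterministic *schedule*. At step $j$ they play an outcome $o$ that maximizes $j\pi(o)$ minus its number of previous plays, with a fixed rule for ties. These quantities sum to 1, so their maximum is positive. By induction, no outcome's count ever exceeds $j\pi(o)$ by 1 or more. The excesses sum to zero, so each player's total is always within $nm$ of $j$ times its payoff under $\pi$.

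The remaining parameters are

$$\eta=\frac\epsilon8,\qquad N=\Big\lceil\frac{\log(8n^{k+1}/\delta)}{2\eta^2}\Big\rceil,\qquad D=2k+\frac{\log(4/\delta)}{8\eta},$$

$$K=G+8(k+1)N+D+1,\qquad T_0=\big\lceil(G+nm+1)^{1/\alpha}\big\rceil,\qquad J=\big\lceil K^{1/\alpha}L\big\rceil.$$

Figure 2 gives the algorithm. Its final phase follows the best estimated cycle, as the MemBR component of Manipulator does.

```
Play x for T0 rounds, then play the handshake
if the handshake succeeds
  Follow the schedule until the opponent leaves it
  Play x forever
Wait:  Play x for J blocks of k+1 rounds
Pay:   for each rare word w, N times:
         Play w, followed by any one action
if some window occurred fewer than N times in Wait and Pay
  Play x forever
Estimate each r(a,F(w)) from the opponent's first N
  actions at w in Wait and Pay
Set Vhat = largest estimated mean of a cycle
if Vhat <= v + 4*eta
  Play x forever
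Exploit: Enter that cycle in k rounds and follow it, until
         the surplus of this phase falls below -D
Play x forever
```

*Figure 2: The Patient algorithm*

**Theorem 3** *Fix any game and $\alpha\in(0,1]$. Patient is $\alpha$-safe, and its training time against reactive opponents with memory $k$ is at most $e^{\tau(\alpha)k}$ times a polynomial in $k$, $1/\epsilon$ and $\log(1/\delta)$. In self-play, after polynomially many rounds, each player's average reward is within $\epsilon$ of its payoff under $\pi$.*

*Proof.* **Safety.** Call a round *protected* if the agent draws afresh from $x$. Whether a round is protected is decided beforehand, and a protected round has nonnegative expected surplus. It suffices to show that, on every history, the unprotected rounds up to time $t$ have total surplus at least $-t^\alpha$.

There are no unprotected rounds up to time $T_0$. The handshake and schedule together lose at most $G+nm+1\le T_0^\alpha$, counting the round in which the opponent deviates. All other unprotected rounds come after Wait, when $t^\alpha\ge KL^\alpha$. Together with the handshake, they lose at most

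$$G+(k+1)NL^\alpha+D+1\le KL^\alpha.$$

**Compatibility.** Both copies use the same $T_0$ and $G$. The handshake succeeds, and they follow the schedule forever. Each player's average is within $(T_0+G+nm)/t$ of its payoff under $\pi$.

**Targeted Optimality.** Fix a reactive $F$ and write $V=V(F)$. We exclude four events, each of probability at most $\delta/4$.

First, the handshake may succeed. In the last $2d$ rounds of the half in which the agent repeats one action, the opponent's actions are independent and identically distributed. They alternate as required with probability at most $4^{-d}\le\delta/4$.

Second, some window may occur fewer than $N$ times. Rare windows are supplied by Pay. For any other $w$, the number of blocks of Wait that begin with $w$ is binomial with mean $\mu\ge J/L\ge8N$. By the Chernoff bound, it is below $N$ with probability at most $e^{-\mu/8}\le e^{-N}$. The total probability is at most $n^ke^{-N}\le\delta/4$.

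Third, some estimate may err by more than $\eta$. We may generate the opponent's successive responses at each window from an independent sequence drawn in advance. By (2) and a union bound, this event has probability at most $2n^{k+1}e^{-2N\eta^2}\le\delta/4$.

Outside these events, $|\hat V-V|\le\eta$. Consider the first $j$ rounds after Pay.

Suppose $\hat V\le v+4\eta$. The agent plays $x$, so its conditional mean rewards sum to at least $jv\ge j(V-5\eta)$.

Suppose instead $\hat V>v+4\eta$, and for the moment ignore the stopping rule. Any walk of $i$ edges can be closed with $k$ more edges, so its estimated weight is at most $(i+k)\hat V$. Apply this to the walk that completes a partial lap of the chosen cycle. It follows that the first $i$ edges along the repeated cycle have estimated weight at least $i\hat V-k$. Allowing for the $k$ entry rounds and the estimation error, the conditional mean rewards sum to at least $j(\hat V-\eta)-2k$.

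The fourth event is the one in (3), for the rounds after Pay, with $z=D-2k$. Outside it, the reward in the second case is at least $j(\hat V-2\eta)-D$ for every $j$. Since $\hat V-2\eta>v$, the stopping rule is never triggered. In both cases the reward is at least $j(V-6\eta)-D$ for every $j$.

Pay ends at a time $T_1\le T_0+G+(k+1)J+KL$. For $t\ge T_1$ the total reward is at least $t(V-6\eta)-T_1-D$. This is at least $t(V-\epsilon)$ once $t\ge(T_1+D)/(2\eta)$, which is at most $L$ times a polynomial. ∎

## 5 Results for Particular Games

When $M(a)>v$ for all $a$, Theorems 2 and 3 determine the training time up to polynomial factors for small fixed $\epsilon$. Under the weaker condition $\gamma(u)>0$, they determine its exponent in the limit $\epsilon\to0$. In both cases the exponent depends on the game only through $X$.

Since $C(u)\ge\log n$, Lemma 1 gives $\tau(1)=\log n$, the exponent with no safety constraint. The next statement identifies the two extremes for smaller $\alpha$.

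**Corollary 1** *Let $0<\alpha<1$. Then $\log n\le\tau(\alpha)\le(\log n)/\alpha$. Equality holds on the left if and only if $u\in X$, and on the right if and only if $\alpha C(u)\ge\log n$.*

*Proof.* Both inequalities and the second equivalence follow from Lemma 1, since $u$ is the unique maximizer of $H$. If $u\in X$, take $x=u$ and $s\to\infty$ in (1). If $u\notin X$, then $C(u)>\log n$ and $H(u)/\alpha>\log n$, so $\tau(\alpha)>\log n$. ∎

| Game | $\alpha=1$ | $\alpha=1/2$ | $\alpha=1/4$ | $\alpha\to0$ |
|---|---|---|---|---|
| Matching Pennies | 2 | 2 | 2 | 2 |
| Biased Pennies | 2 | 3.34 | 4.25 | 5 |
| Prisoner's Dilemma | 2 | 4 | 16 | $\infty$ |

*Figure 3: The base $e^{\tau(\alpha)}$ of the optimal training time. Non-integer entries are rounded.*

Figure 3 shows three different behaviors. Biased Pennies changes regime at $\alpha=\log2/\log2.5\approx0.756$. Above this value it has the same exponent as Prisoner's Dilemma, and its fully mixed maximin strategy is of no help. Below it, the hardest windows have a fraction $f>1/2$ of Heads, where

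$$H(f,1-f)=\alpha\big(f\log5+(1-f)\log\tfrac54\big).$$

Theorem 1 also bears on Manipulator's choice to check its security level only after exploring. Suppose that $u\notin X$ and the hypotheses of Theorem 2(a) hold. Take $q\ge(1-n/k)u$ and any training time $T\le n^kk^{O(1)}$. The contribution of $Te^{-kC(q)}$ to (6) then tends to zero, which forces $B\ge n^k/k^{O(1)}$. Any algorithm that trains this quickly must accept, against some target opponent, an expected shortfall within a polynomial factor of $n^k$.

## 6 Discussion

We have stated safety in expectation, whereas the original criteria hold with high probability. For $\alpha\ge1/2$ the exponent is the same under either reading.

For the upper bound, apply (2) to the protected rounds of Patient. At each $t$, with probability at least $1-\delta$,

$$U_t\ge-t^\alpha-\sqrt{t\log(1/\delta)/2}.$$

For the lower bound, suppose only that $\Pr(U_t\ge-\beta t^\alpha)\ge3/4$ at each $t$, for a constant $\beta$. In the proof of Theorem 1, $S_T\le\sqrt T$ except with probability $e^{-2}$. So outside an event of probability $1/4+e^{-2}$, inequality (5) gives $Q_T\le\rho T+k(1+B/c)$ with $B=(\beta+1)T^\alpha$. Thus (6) holds with $1/4+e^{-2}$ added. After subtracting this, the left side of (8) still exceeds $1/3$, and Theorem 2 follows as before.

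Powers and Shoham also treat opponents that may condition on their own actions, provided that they play every action with probability at least $\lambda$. Call such opponents, and their mixed actions, *$\lambda$-mixed*, where $0<\lambda\le1/m$. Their best response value does not depend on the initial history, since every history of length $k$ is reachable from every other. Forced mixing can give the agent a steady income. Whether it does is decided by the threshold

$$\lambda^*=\max_{y\in Y}\min_b y(b).$$

**Theorem 4** *Fix the game, $\alpha\in(0,1]$ and $\lambda$.*

*(a) Suppose $\lambda<\lambda^*$ and each action earns more than $v$ against some $\lambda$-mixed action. For $\delta\le1/4$, small fixed $\epsilon$ and large $k$, the lower bound $e^{\tau(\alpha)k}/k^{O(1)}$ holds even if the target opponents are both reactive and $\lambda$-mixed.*

*(b) Suppose $\lambda>\lambda^*$, and fix $\delta<1/2$ and a small $\epsilon$. Take an algorithm with training time $T$ against the $\lambda$-mixed opponents with memory $k$, or against their reactive subclass. It can be converted into an $\alpha$-safe algorithm with training time $O(T)$ against the same class, with errors $2\epsilon$ and $2\delta$. The constant does not depend on $k$.*

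*Proof.* (a) Let $y^*\in Y$ attain $\lambda^*$, and put $\theta=1-\lambda/\lambda^*$. In Lemma 2, replace $y$ by $(1-\theta)y^*+\theta y$. This action is $\lambda$-mixed and satisfies the lemma with $\theta c$ in place of $c$. On the orbit $O$, use the most generous $\lambda$-mixed action, and redefine $M(a)$ accordingly. The proofs of Theorems 1 and 2(a) are otherwise unchanged.

(b) No $\lambda$-mixed action lies in $Y$. By the minimax theorem, some mixed action $x'$ earns at least $v+\sigma$ against all of them, with $\sigma>0$. In particular, $V(F)\ge v+\sigma$ for every target opponent. Let $\epsilon\le\sigma$ and $z=\log(1/\delta)/(4\sigma)$.

Play a maximin strategy for $T'=\lceil(z+1)^{1/\alpha}\rceil$ rounds. Then play $x'$ for $T''=\lceil2T/\sigma\rceil$ rounds, and then start the given algorithm. If the surplus accumulated after round $T'$ ever falls below $-z$, play maximin forever. The unprotected rounds lose at most $z+1$, so this is $\alpha$-safe.

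Against a target opponent, apply (3) with $\eta=\sigma/2$. With probability at least $1-\delta$, the surplus after $j$ rounds of $x'$ is at least $\sigma j/2-z$ for all $j\le T''$, and so it ends at $T-z$ or more. The first $T$ rounds of the given algorithm lose at most $T$. With probability at least $1-\delta$, its own average from then on is at least $V(F)-\epsilon\ge v$. On these events the switch never occurs, and the overall average is at least $V(F)-2\epsilon$ for all $t\ge T+(T'+T'')/\epsilon$. ∎

In Prisoner's Dilemma $\lambda^*=0$, so any fixed amount of forced mixing removes the exponential price of safety. In Biased Pennies $\lambda^*=1/5$, and the lower bound persists for every $\lambda<1/5$.

## 7 Conclusions and Future Work

Against reactive opponents, the Safety criterion can be strengthened to a shortfall of $t^\alpha$ at all times while keeping Targeted Optimality and Compatibility. In games where each action can earn more than the security value, formula (1) gives the resulting exponent of the training time. No method of financing exploration improves on waiting for common histories and paying for rare ones by more than a polynomial factor. Four limitations remain:

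1. Reactive Opponents: Our matching upper bound does not cover opponents that condition on their own actions.
2. Costly Actions: Theorems 1 and 3 apply when $\gamma(u)\le0$, but they need not match in those games.
3. Critical Mixing: Theorem 4 leaves open the case $\lambda=\lambda^*>0$.
4. Randomized Tolls: The opponent of Lemma 3 may use finely tuned probabilities, so the exponent for deterministic opponents may be smaller.
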